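\documentclass[a4paper,onecolumn,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{bbm,dsfont}
\usepackage{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\proj}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathbbm{C}}
\newcommand{\R}{\mathbbm{R}}
\newcommand{\N}{\mathbbm{N}}
\newcommand{\flip}{\mathbbm{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bom}{\boldsymbol{\omega}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{On the regularization of quantum optimal transport costs}
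\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a single-letter formula for the exponential rate of the largest expectation of $C^{\otimes n}$ in a quantum coupling of $n$th tensor powers of given states. It holds for every positive operator $C$ and any number of marginals, and after stabilization for every Hermitian $C$. The formula yields a Cram\'er theorem for quantum optimal transport. We also show that the SWAP-fidelity regularizes to the quantum Chernoff bound, which gives it an operational meaning. Finally, we show that on a single copy the SWAP-fidelity violates monotonicity by a factor of $d/2+O(1)$ in the worst case, where $d$ is the output dimension.
\end{abstract}

\maketitle

\section{Introduction}

Let $k\geq 2$ and let $\brho=(\rho_1,\ldots,\rho_k)$ be a tuple of quantum states $\rho_i\in\D(\C^{d_i})$. A \emph{coupling} of $\brho$ is a state $\tau$ on
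\[
\cH=\C^{d_1}\otimes\cdots\otimes\C^{d_k}
\]
whose marginals are $\tau_i=\rho_i$. We write $\Gamma(\brho)$ for the set of couplings. Many approaches to quantum optimal transport optimize a linear function over such a set \cite{GMP16,CHL19,DPT21,FECZ22,ZYYY22}. The following quantities cover these problems in finite dimensions:

\begin{defn}\label{defn:Value}
For a Hermitian operator $C$ on $\cH$ the \emph{transport value} is
\[
V(C,\brho)=\max_{\tau\in\Gamma(\brho)}\Tr[C\tau],
\]
and the \emph{stabilized transport value} is
\[
V_s(C,\brho)=\max\{\Tr[C(X-Y)]~:~X,Y\geq 0,\ X+Y\in\Gamma(\brho)\}.
\]
\end{defn}

We have $V\leq V_s$, with equality when $C\geq 0$. The terminology comes from the flip operator $\flip$ on $\C^d\otimes\C^d$. The value
\[
S(\rho,\sigma)=V(\flip,(\rho,\sigma))
\]
is the \emph{SWAP-fidelity} of Friedland et al.~\cite{FECZ22}, and $T=(1-S)/2$ is the quantum optimal transport cost of Chakrabarti et al.~\cite{CHL19}. Qubit channels cannot increase $T$ \cite{BEZ22}, but M\"uller-Hermes \cite{MH22} showed that general channels can. He also introduced a stabilized cost $T_s$. In our notation, \cite[Theorems 4.2 and 4.6]{MH22} state that $S_s=1-2T_s$ satisfies
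\begin{equation}\label{equ:MH}
S_s(\rho,\sigma)=S\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big)=V_s(\flip,(\rho,\sigma)),
\end{equation}
and that $S_s$ does not decrease under quantum channels. Neither $\sqrt{T}$ nor $\sqrt{T_s}$ is a metric, as shown by Miller \cite{Mil26a} and by Gao, Ji and Yu \cite{GJY26}.

After these negative results one may ask what such transport problems do measure. The counterexample in \cite{MH22} suggests where to look: a coupling of tensor products can outperform all products of couplings, even when the second pair of states is equal. We determine the full extent of this effect on many copies. Our main result is that
\begin{equation}\label{equ:IntroMain}
\lim_{n\to\infty}V_s(C^{\otimes n},\brho^{\otimes n})^{1/n}=\inf_{\theta,\bom}\|G^\dagger CG\|_\infty,\qquad G=\bigotimes_{i=1}^k\rho_i^{\theta_i/2}\omega_i^{-\theta_i/2},
\end{equation}
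for every Hermitian $C$ and every $\brho$. Here $\theta$ is a probability vector with positive entries, and $\omega_i$ is a faithful state on a single copy of $\C^{d_i}$. For the flip operator the stabilization can be omitted, and the limit is
\begin{equation}\label{equ:IntroChernoff}
\lim_{n\to\infty}S(\rho^{\otimes n},\sigma^{\otimes n})^{1/n}=Q(\rho,\sigma):=\inf_{0<t<1}\Tr[\rho^t\sigma^{1-t}].
\end{equation}
This is the quantum Chernoff bound \cite{ACM07,NS09}. Thus the SWAP-fidelity decays at the same exponential rate as the optimal error in discriminating $\rho^{\otimes n}$ from $\sigma^{\otimes n}$.

The bounds $F^2\leq S\leq F$ from \cite[Theorem 10]{ZYYY22}, where $F=\|\sqrt{\rho}\sqrt{\sigma}\|_1$, determine the exponent in \eqref{equ:IntroChernoff} only up to a factor of two. For classical couplings, exponential rates were found by Yu and Tan \cite{YT19} and by Yu \cite{Yu19}. Their arguments use empirical distributions, and we know of no earlier counterpart for general quantum couplings. Limit formulas for a different regularization, involving injective and projective tensor norms, appear in \cite{AMH24}. The sections of this article contain the following:
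\begin{itemize}
\item Section \ref{sec:Props} collects basic properties of couplings and proves the upper bound in \eqref{equ:IntroMain}.
\item Section \ref{sec:Main} constructs couplings that attain this bound asymptotically.
\item Section \ref{sec:Chernoff} proves \eqref{equ:IntroChernoff}.
\item Section \ref{sec:LDP} finds, for any cost observable, the exact exponent of the largest probability that the average cost on $n$ copies falls below the optimal cost.
\item Section \ref{sec:Viol} returns to a single copy. There the SWAP-fidelity violates monotonicity by an unbounded factor, which we determine exactly in terms of the rank and up to an additive constant in terms of the dimension.
\end{itemize}

\section{Properties of the transport value}\label{sec:Props}

We write $\brho^{\otimes n}=(\rho_1^{\otimes n},\ldots,\rho_k^{\otimes n})$ and regard $\cH^{\otimes n}$ as a $k$-partite space by reordering its tensor factors. Since
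\[
(X-Y)\otimes(X'-Y')=(X\otimes X'+Y\otimes Y')-(X\otimes Y'+Y\otimes X'),
\]
the sequence $V_s(C^{\otimes n},\brho^{\otimes n})$ is supermultiplicative.

All complex powers of positive operators are taken on the support. For $z\in\C^k$ and $t\in(0,\infty)^k$ we abbreviate
\[
\brho^z=\rho_1^{z_1}\otimes\cdots\otimes\rho_k^{z_k}\quad\text{ and }\quad t^z=t_1^{z_1}\cdots t_k^{z_k}.
\]
In particular, $P=\brho^0$ projects onto the tensor product of the supports. Let $\Delta_k$ be the set of probability vectors in $\R^k$ with strictly positive entries. For $\theta\in\Delta_k$ and a tuple $\bom$ of faithful states $\omega_i\in\D(\C^{d_i})$ we set $G_{\theta,\bom}=\brho^{\theta/2}\bom^{-\theta/2}$, and we define
\begin{equation}\label{equ:N}
N_\theta(C,\brho)=\inf_{\bom}\|G_{\theta,\bom}^\dagger CG_{\theta,\bom}\|_\infty\quad\text{ and }\quad N(C,\brho)=\inf_{\theta\in\Delta_k}N_\theta(C,\brho).
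\end{equation}
Inserting $\bom^{\otimes n}$ shows that
\begin{equation}\label{equ:Submult}
N_\theta(C^{\otimes n},\brho^{\otimes n})\leq N_\theta(C,\brho)^n.
\end{equation}
We will also use that for $\tau\geq 0$ and $W=W_1\otimes\cdots\otimes W_k$ we have
\begin{equation}\label{equ:Contr}
(W\tau W^\dagger)_j\leq W_j\tau_jW_j^\dagger\qquad\text{if }\|W_i\|_\infty\leq 1\text{ for all }i\neq j.
\end{equation}

\subsection{Relaxing the marginal constraints}

Suppose that $\tau\geq 0$ satisfies $\tau_i\leq\rho_i$ for all $i$, and set $\delta=1-\Tr[\tau]$. If $\delta=0$, then $\tau$ is a coupling and we set $R=0$. Otherwise,
\begin{equation}\label{equ:Completion}
\tau+R\in\Gamma(\brho)\qquad\text{for}\qquad R=\delta^{1-k}\bigotimes_{i=1}^k(\rho_i-\tau_i)\geq 0.
\end{equation}

It is convenient to work with square roots of couplings. For $t\in(0,\infty)^k$ we call a linear map $K$ from a finite-dimensional Hilbert space into $\cH$ \emph{$t$-dominated by $\brho$} if
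\[
(KK^\dagger)_i\leq t_i\rho_i\qquad\text{for all }i.
\]
This implies $PK=K$. Whenever we consider a pair of such maps, they have the same domain. For example, given $X,Y\geq 0$, the maps $K=(X^{1/2},Y^{1/2})$ and $L=(X^{1/2},-Y^{1/2})$ from $\cH\oplus\cH$ to $\cH$ satisfy
\begin{equation}\label{equ:Roots}
KK^\dagger=LL^\dagger=X+Y\quad\text{ and }\quad\Tr[K^\dagger CL]=\Tr[C(X-Y)].
\end{equation}

\begin{lem}\label{lem:Max}
If $K$ and $L$ are $t$-dominated by $\brho$, then
\[
|\Tr[K^\dagger CL]|\leq\big(\max_it_i\big)V_s(C,\brho).
\]
\end{lem}

\begin{proof}
After rescaling and multiplying $K$ by a phase, we may assume that $\max_it_i=1$ and $\Tr[K^\dagger CL]\geq 0$. The positive operators $\tau^\pm=\frac14(K\pm L)(K\pm L)^\dagger$ satisfy
\[
\Tr[C(\tau^+-\tau^-)]=\Tr[K^\dagger CL]\quad\text{ and }\quad\tau^++\tau^-=\tfrac12(KK^\dagger+LL^\dagger).
\]
Complete $\tau^++\tau^-$ to a coupling by \eqref{equ:Completion}, and take $X=\tau^++R/2$ and $Y=\tau^-+R/2$.
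\end{proof}

\subsection{A H\"older inequality for couplings}

The next lemma replaces the maximum in Lemma \ref{lem:Max} by a geometric mean. Its proof is a standard use of complex interpolation (see, e.g., \cite{Pis96,Bei13} for closely related weighted norms).

\begin{lem}\label{lem:Holder}
If $K$ and $L$ are $t$-dominated by $\brho$ and $\theta\in\Delta_k$, then
\[
|\Tr[K^\dagger CL]|\leq t^\theta N_\theta(C,\brho).
\]
In particular, $V_s(C^{\otimes n},\brho^{\otimes n})\leq N(C,\brho)^n$ for every $n\in\N$.
\end{lem}

\begin{proof}
Fix faithful states $\bom$. Consider the entire function $f(z)=\bom^{z/2}\brho^{-z/2}K$ on $\C^k$, and for $x\in\R^k$ set
\[
m(x)=\sup\{\|f(z)\|_2~:~\operatorname{Re}z=x\}.
\]
The function $m$ is bounded on bounded sets. The three-lines theorem, applied to $\zeta\mapsto f((1-\zeta)x+\zeta x'+\mathrm{i}y)$ for each $y\in\R^k$, gives
\[
m((1-u)x+ux')\leq m(x)^{1-u}m(x')^u\qquad\text{for }0<u<1.
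\]
If $\operatorname{Re}z$ is the $j$th standard basis vector, then $\omega_i^{z_i/2}\rho_i^{-z_i/2}$ is a contraction for every $i\neq j$. By \eqref{equ:Contr} we then have
\[
\|f(z)\|_2^2\leq t_j\Tr\big[\omega_j^{z_j/2}\rho_j^{-z_j/2}\rho_j\rho_j^{-\bar z_j/2}\omega_j^{\bar z_j/2}\big]=t_j\Tr[\omega_j\rho_j^0]\leq t_j.
\]
Since $\theta$ is a convex combination of the standard basis vectors, $\tilde K=f(\theta)$ satisfies $\|\tilde K\|_2^2\leq t^\theta$. Moreover, $K=G_{\theta,\bom}\tilde K$. Defining $\tilde L$ in the same way, we find
\[
|\Tr[K^\dagger CL]|=|\Tr[\tilde K^\dagger G_{\theta,\bom}^\dagger CG_{\theta,\bom}\tilde L]|\leq t^\theta\|G_{\theta,\bom}^\dagger CG_{\theta,\bom}\|_\infty .
\]
This proves the first statement. Applying it to $n$ copies with $t=(1,\ldots,1)$, and using \eqref{equ:Roots} and \eqref{equ:Submult}, gives the second.
\end{proof}

\section{The regularized value has a single-letter formula}\label{sec:Main}

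The matching lower bound takes three steps. For fixed $\theta$, duality produces a good coupling of some other states $\bom$. On many copies we convert it into operators dominated by $\brho^{\otimes n}$, where we control only the geometric mean $t^\theta$. Finally, we mix the constructions for different $\theta$ in order to control every $t_i$.

The first step uses the concavity theorem of Lieb \cite{Lie73} in the form due to Ando \cite{And79}: for $\theta\in\Delta_k$, the map
\begin{equation}\label{equ:Ando}
(B_1,\ldots,B_k)\mapsto B_1^{\theta_1}\otimes\cdots\otimes B_k^{\theta_k}
\end{equation}
is jointly operator concave on tuples of positive operators. Optimality conditions similar to those in the following proof have been used to show additivity of R\'enyi quantities, for instance in \cite{HT16}.

\begin{lem}\label{lem:Scaling}
Let $\theta\in\Delta_k$ and $0<\lambda<N_\theta(C,\brho)$. There is a tuple $\bom$ of faithful states such that
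\[
V_s(G_{\theta,\bom}^\dagger CG_{\theta,\bom},\bom)>\lambda .
\]
\end{lem}

\begin{proof}
Set $D=\brho^{\theta/2}C\brho^{\theta/2}$. No tuple $\bom$ of states, faithful or not, satisfies
\begin{equation}\label{equ:Order}
-\lambda\bom^\theta\leq D\leq\lambda\bom^\theta .
\end{equation}
Otherwise, the faithful states $(1-\eta)\omega_i+\eta\one/d_i$ would give $N_\theta(C,\brho)\leq\lambda/(1-\eta)$ for every $\eta\in(0,1)$. Now consider
\[
g(\gamma_+,\gamma_-,\bom)=\Tr[\gamma_+(\lambda\bom^\theta-D)]+\Tr[\gamma_-(\lambda\bom^\theta+D)],
\]
where $\gamma_\pm\geq 0$ with $\Tr[\gamma_++\gamma_-]=1$, and where $\bom$ is any tuple of states. Both domains are compact and convex. The function $g$ is continuous, linear in $(\gamma_+,\gamma_-)$, and concave in $\bom$ by \eqref{equ:Ando}. As \eqref{equ:Order} always fails, we have $\max_{\bom}\min_{\gamma_\pm}g<0$. The minimax theorem \cite{Sio58} gives $\gamma_\pm\geq 0$ such that $\gamma=\gamma_++\gamma_-$ satisfies
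\[
\lambda\max_{\bom}\Tr[\gamma\bom^\theta]<\Tr[(\gamma_+-\gamma_-)D].
\]
After adding a small multiple of the identity to both $\gamma_\pm$ and rescaling, we may assume that
\begin{equation}\label{equ:Gamma}
\gamma>0,\qquad\max_{\bom}\Tr[\gamma\bom^\theta]=1,\qquad\Tr[(\gamma_+-\gamma_-)D]>\lambda .
\end{equation}

Let $\bom$ attain this maximum. For each $j$ define $\Lambda_j\in\M_{d_j}$ by
\[
\Tr[\Lambda_jM]=\Tr\big[\gamma\big(\omega_1^{\theta_1}\otimes\cdots\otimes M\otimes\cdots\otimes\omega_k^{\theta_k}\big)\big],
\]
with $M\in\M_{d_j}$ in the $j$th position. Since $\gamma>0$, we have $\Lambda_j>0$. The state $\omega_j$ maximizes $\Tr[\Lambda_j\xi^{\theta_j}]$ over all states $\xi$, and the maximum equals $1$. Recall that $0<\theta_j<1$. By H\"older's inequality for Schatten norms and its equality case, this maximum is $\|\Lambda_j\|_{1/(1-\theta_j)}$, and it is attained only for $\xi$ proportional to $\Lambda_j^{1/(1-\theta_j)}$. Hence $\omega_j$ is faithful and $\Lambda_j=\omega_j^{1-\theta_j}$.

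Set $X=\bom^{\theta/2}\gamma_+\bom^{\theta/2}$ and $Y=\bom^{\theta/2}\gamma_-\bom^{\theta/2}$. Then
\[
(X+Y)_j=\omega_j^{\theta_j/2}\Lambda_j\omega_j^{\theta_j/2}=\omega_j
\]
for every $j$, so that $X+Y\in\Gamma(\bom)$. By \eqref{equ:Gamma} we have
\[
\Tr[G_{\theta,\bom}^\dagger CG_{\theta,\bom}(X-Y)]=\Tr[D(\gamma_+-\gamma_-)]>\lambda .\qedhere
\]
\end{proof}

For the second step we record the rates at which the marginal constraints have to be relaxed in order to reach the value $1$. Let $\cR\subseteq\R^k$ be the set of all $r$ with the following property: for some $n\in\N$ there are maps $K,L$ that are $(e^{nr_1},\ldots,e^{nr_k})$-dominated by $\brho^{\otimes n}$ and satisfy
\[
|\Tr[K^\dagger C^{\otimes n}L]|\geq 1.
\]
If $PCP\neq 0$, then Lemma \ref{lem:Max}, applied to an eigenvector of $PCP$ with nonzero eigenvalue, shows that $V_s(C,\brho)>0$. In this case $N(C,\brho)>0$ by Lemma \ref{lem:Holder}.

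\begin{lem}\label{lem:Rates}
Assume that $PCP\neq 0$. The closure of $\cR$ is convex, and for every $\theta\in\Delta_k$ we have
\[
\inf_{r\in\cR}\theta\cdot r=-\log N_\theta(C,\brho).
\]
\end{lem}

\begin{proof}
Suppose that $r,r'\in\cR$ are realized on $n$ and $n'$ copies. The tensor product of $n'$ copies of the first pair of maps with $n$ copies of the second pair realizes $(r+r')/2$ on $2nn'$ copies. Thus the closure of $\cR$ is convex. By Lemma \ref{lem:Holder} and \eqref{equ:Submult}, every $r\in\cR$ satisfies $\theta\cdot r\geq-\log N_\theta(C,\brho)$.

For the reverse inequality, fix $0<\lambda<N_\theta(C,\brho)$. Lemma \ref{lem:Scaling} and \eqref{equ:Roots} give faithful states $\bom$ and maps $K,L$ such that
\[
KK^\dagger=LL^\dagger\in\Gamma(\bom)\quad\text{ and }\quad\Tr[(GK)^\dagger C(GL)]>\lambda,
\]
where $G=G_{\theta,\bom}$. As in the pinching method \cite{HP91}, we use that tensor powers have few distinct eigenvalues. In the spectral decompositions
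\[
\rho_i^{\otimes n}=\sum_{a>0}aP_{i,a}\quad\text{ and }\quad\omega_i^{\otimes n}=\sum_{b>0}bQ_{i,b},
\]
each sum has at most $(n+1)^{d_i}$ terms. For $\alpha=(a_1,b_1,\ldots,a_k,b_k)$ set
\[
W_\alpha=\bigotimes_{i=1}^kP_{i,a_i}Q_{i,b_i}\quad\text{ and }\quad t_\alpha=\Big(\frac{b_1}{a_1},\ldots,\frac{b_k}{a_k}\Big).
\]
Then
\begin{equation}\label{equ:Expand}
G^{\otimes n}=\sum_\alpha t_\alpha^{-\theta/2}W_\alpha,
\end{equation}
with at most $m_n=(n+1)^{2(d_1+\cdots+d_k)}$ terms. The maps $K_\alpha=W_\alpha K^{\otimes n}$ and $L_\alpha=W_\alpha L^{\otimes n}$ are $t_\alpha$-dominated by $\brho^{\otimes n}$. Indeed, $K_\alpha K_\alpha^\dagger=L_\alpha L_\alpha^\dagger$, and \eqref{equ:Contr} gives
\[
(K_\alpha K_\alpha^\dagger)_i\leq P_{i,a_i}Q_{i,b_i}\omega_i^{\otimes n}Q_{i,b_i}P_{i,a_i}\leq b_iP_{i,a_i}\leq\frac{b_i}{a_i}\rho_i^{\otimes n}.
\]
Inserting \eqref{equ:Expand} twice, we find
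\[
\lambda^n<\sum_{\alpha,\beta}t_\alpha^{-\theta/2}t_\beta^{-\theta/2}\,|\Tr[K_\alpha^\dagger C^{\otimes n}L_\beta]|.
\]
Therefore, there are $\alpha,\beta$ such that
\begin{equation}\label{equ:w}
w:=|\Tr[K_\alpha^\dagger C^{\otimes n}L_\beta]|\geq\lambda^nm_n^{-2}\,t_\alpha^{\theta/2}t_\beta^{\theta/2}.
\end{equation}

The vectors $t_\alpha$ and $t_\beta$ may differ, so we pass to $2n$ copies and set
\[
K'=w^{-1}K_\alpha\otimes L_\beta\quad\text{ and }\quad L'=w^{-1}L_\beta\otimes K_\alpha .
\]
Since $C$ is Hermitian, we have $\Tr[K'^\dagger C^{\otimes 2n}L']=1$. Both maps are $t$-dominated by $\brho^{\otimes 2n}$ for $t_i=w^{-2}(t_\alpha)_i(t_\beta)_i$. The vector with entries $r_i=\frac{1}{2n}\log t_i$ therefore belongs to $\cR$, and by \eqref{equ:w} it satisfies
\[
\theta\cdot r=\frac{1}{2n}\log\frac{t_\alpha^\theta t_\beta^\theta}{w^2}\leq-\log\lambda+\frac{2\log m_n}{n}.
\]
It remains to let $n\to\infty$ and then $\lambda\to N_\theta(C,\brho)$.
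\end{proof}

A separation argument now gives the formula announced in \eqref{equ:IntroMain}:

\begin{thm}\label{thm:Main}
For every tuple $\brho$ of $k\geq 2$ quantum states and every Hermitian operator $C$ on $\cH$ we have
\[
\lim_{n\to\infty}V_s(C^{\otimes n},\brho^{\otimes n})^{1/n}=\sup_{n\in\N}V_s(C^{\otimes n},\brho^{\otimes n})^{1/n}=N(C,\brho).
\]
In particular, for $C\geq 0$ we have
\[
\lim_{n\to\infty}\Big(\max_{\tau\in\Gamma(\brho^{\otimes n})}\Tr[C^{\otimes n}\tau]\Big)^{1/n}=\inf_{\theta,\bom}\big\|\bom^{-\theta/2}\brho^{\theta/2}C\brho^{\theta/2}\bom^{-\theta/2}\big\|_\infty .
\]
\end{thm}

\begin{proof}
If $PCP=0$, then all quantities vanish, so assume $PCP\neq 0$. By supermultiplicativity and Fekete's lemma, the limit exists and equals the supremum. We call it $v$. By Lemma \ref{lem:Holder} we have $0<v\leq N(C,\brho)$.

Let $r\in\cR$ be realized by $K,L$ on $n$ copies. Lemma \ref{lem:Max} gives $1\leq e^{n\max_ir_i}v^n$. Moreover, $1\leq\|C\|_\infty^n\|K\|_2\|L\|_2\leq\|C\|_\infty^ne^{nr_i}$ for every $i$. Hence
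\begin{equation}\label{equ:RBounds}
\max_ir_i\geq-\log v\quad\text{ and }\quad\min_ir_i\geq-\log\|C\|_\infty .
\end{equation}
The closure of $\cR$ is nonempty and convex by Lemma \ref{lem:Rates}. By \eqref{equ:RBounds} it is disjoint from the open convex set $(-\infty,-\log v)^k$, so a hyperplane separates the two sets. The second set is unbounded below in every coordinate, and the normal vector can therefore be taken to be a probability vector $\theta^*$. We obtain
\[
\theta^*\cdot r\geq-\log v\qquad\text{for all }r\in\cR.
\]
Some entries of $\theta^*$ may vanish. For $\eta\in(0,1)$ set $\theta=(1-\eta)\theta^*+\eta(\frac1k,\ldots,\frac1k)\in\Delta_k$. Using Lemma \ref{lem:Rates} and the second bound in \eqref{equ:RBounds}, we conclude that
\[
N(C,\brho)\leq N_\theta(C,\brho)=\exp\Big(-\inf_{r\in\cR}\theta\cdot r\Big)\leq v^{1-\eta}\|C\|_\infty^\eta .
\]
Letting $\eta\to 0$ gives $N(C,\brho)\leq v$.
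\end{proof}

Both minimizations in \eqref{equ:N} are convex problems. By the argument following \eqref{equ:Order}, $N_\theta(C,\brho)$ is the least $\lambda$ for which there are $B_i\geq 0$ with $\Tr[B_i]=\lambda$ and
\[
-\bigotimes_iB_i^{\theta_i}\leq\brho^{\theta/2}C\brho^{\theta/2}\leq\bigotimes_iB_i^{\theta_i},
\]
and these constraints are convex by \eqref{equ:Ando}. By Lemma \ref{lem:Rates}, the function $\theta\mapsto\log N_\theta(C,\brho)$ is a supremum of linear functions.

If $C$ is a projection, then Theorem \ref{thm:Main} gives the exact rate of the largest probability with which all $n$ copies are found in its range. For $k=2$, the quantum Strassen theorem \cite{ZYYY18} characterizes when this probability is $1$ on a single copy. For $C=\proj{\psi}{\psi}$ we find that the largest overlap $\bra{\psi}^{\otimes n}\tau\ket{\psi}^{\otimes n}$ with a state $\tau\in\Gamma(\brho^{\otimes n})$ has the rate
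\[
N(\proj{\psi}{\psi},\brho)=\inf_{\theta,\bom}\bra{\psi}\brho^{\theta/2}\bom^{-\theta}\brho^{\theta/2}\ket{\psi}.
\]

\section{The SWAP-fidelity regularizes to the quantum Chernoff bound}\label{sec:Chernoff}

The flip operator is not positive, so Theorem \ref{thm:Main} concerns $S_s$ rather than $S$. To treat $S$ as well, we construct an explicit coupling. Its value is bounded below by the overlap of the two classical distributions that Nussbaum and Szko\l a \cite{NS09} associated with a pair of quantum states.

\begin{lem}\label{lem:Sandwich}
For $\rho,\sigma\in\D(\C^d)$ with spectral decompositions $\rho=\sum_i\lambda_i\proj{e_i}{e_i}$ and $\sigma=\sum_j\mu_j\proj{f_j}{f_j}$ we have
\[
\sum_{i,j}\min(\lambda_i,\mu_j)|\braket{e_i}{f_j}|^2\leq S(\rho,\sigma)\leq S_s(\rho,\sigma)\leq N(\flip,(\rho,\sigma))\leq Q(\rho,\sigma).
\]
\end{lem}

\begin{proof}
For $u>0$ let $P_u$ and $Q_u$ be the spectral projections of $\rho$ and $\sigma$ for the interval $(u,\infty)$. Take a singular value decomposition $P_uQ_u=\sum_ac_a\proj{x_a}{y_a}$ with $c_a>0$. The orthonormal vectors $\ket{x_a}$ lie in the range of $P_u$, the orthonormal vectors $\ket{y_a}$ lie in the range of $Q_u$, and $\braket{x_a}{y_a}=c_a$. Thus
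\[
\tau(u)=\sum_a\proj{x_a}{x_a}\otimes\proj{y_a}{y_a}
\]
has marginals below $P_u$ and $Q_u$, and $\Tr[\flip\tau(u)]=\sum_ac_a^2=\Tr[P_uQ_u]$. We choose $\tau(u)$ piecewise constant in $u$ and set $\tau=\int_0^1\tau(u)\,\mathrm{d}u$. Its marginals are below $\rho$ and $\sigma$, and
\[
\Tr[\flip\tau]=\int_0^1\Tr[P_uQ_u]\,\mathrm{d}u=\sum_{i,j}\min(\lambda_i,\mu_j)|\braket{e_i}{f_j}|^2 .
\]
The completion \eqref{equ:Completion} does not lower this value, because $\Tr[\flip(A\otimes B)]=\Tr[AB]\geq 0$ for $A,B\geq 0$. This proves the first inequality. The second holds by definition and the third by Lemma \ref{lem:Holder}.

For the last inequality, let $\theta=(t,1-t)$ with $0<t<1$, and set $M=\rho^{t/2}\sigma^{(1-t)/2}$. For $G_{\theta,\bom}=G_1\otimes G_2$ we have
\[
\|G_{\theta,\bom}^\dagger\flip G_{\theta,\bom}\|_\infty=\|(G_1^\dagger G_2\otimes G_2^\dagger G_1)\flip\|_\infty=\|\omega_1^{-t/2}M\omega_2^{-(1-t)/2}\|_\infty^2 .
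\]
Let $q=\Tr[MM^\dagger]=\Tr[\rho^t\sigma^{1-t}]$, and for $\eta>0$ choose
\[
\omega_1=\frac{MM^\dagger+\eta\one}{q+d\eta}\quad\text{ and }\quad\omega_2=\frac{M^\dagger M+\eta\one}{q+d\eta}.
\]
The singular value decomposition of $M$ shows that the squared norm above is at most $q+d\eta$. We let $\eta\to 0$ and take the infimum over $t$.
\end{proof}

Since $Q(\rho,\sigma)\leq\Tr[\sqrt{\rho}\sqrt{\sigma}]\leq F(\rho,\sigma)$, the lemma strengthens the bound $S\leq F$ of \cite{ZYYY22}. The new bound is attained asymptotically:

\begin{thm}\label{thm:Chernoff}
For all quantum states $\rho,\sigma\in\D(\C^d)$ we have
\[
\lim_{n\to\infty}S(\rho^{\otimes n},\sigma^{\otimes n})^{1/n}=\lim_{n\to\infty}S_s(\rho^{\otimes n},\sigma^{\otimes n})^{1/n}=Q(\rho,\sigma).
\]
\end{thm}

\begin{proof}
Consider the probability distributions $p(i,j)=\lambda_i|\braket{e_i}{f_j}|^2$ and $q(i,j)=\mu_j|\braket{e_i}{f_j}|^2$. Lemma \ref{lem:Sandwich}, applied with product eigenbases, gives
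\[
\sum_x\min\big(p^{\otimes n}(x),q^{\otimes n}(x)\big)\leq S(\rho^{\otimes n},\sigma^{\otimes n})\leq S_s(\rho^{\otimes n},\sigma^{\otimes n})\leq Q(\rho,\sigma)^n .
\]
By the classical theorem of Chernoff \cite{Che52}, the $n$th root of the left-hand side converges to
\[
\inf_{0<t<1}\sum_{i,j}p(i,j)^tq(i,j)^{1-t}=Q(\rho,\sigma).\qedhere
\]
\end{proof}

The coupling constructed in Lemma \ref{lem:Sandwich} is separable. Theorem \ref{thm:Chernoff} therefore also holds when the maximum defining $S$ is restricted to separable couplings. For that variant the square root of the cost is a metric \cite{Mil26b}.

\section{Large deviations of the transport cost}\label{sec:LDP}

Let $H$ be any Hermitian operator on $\cH$, which we view as a cost observable. Its optimal transport cost is
\[
T_H(\brho)=\min_{\tau\in\Gamma(\brho)}\Tr[H\tau].
\]
Let $H_n$ be the average of the $n$ operators on $\cH^{\otimes n}$ that act as $H$ on a single copy, and let $\Pi_n(a)$ be its spectral projection for $(-\infty,a]$. Then
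\[
p_n(a)=\max_{\tau\in\Gamma(\brho^{\otimes n})}\Tr[\Pi_n(a)\tau]
\]
is the largest probability of observing an average cost of at most $a$, where the coupling may be entangled across the copies. This is the quantum version of Strassen's transport problem. For two classical marginals and $a<T_H(\brho)$, the exponent of $p_n(a)$ is the minimum of $\max_iD(\pi_i\|\rho_i)$ over joint distributions $\pi$ with expected cost at most $a$, where $D$ is the relative entropy \cite{YT19,Yu19}.

Let $a_0$ be the smallest eigenvalue of $H$ whose eigenprojection $E$ satisfies $EP\neq 0$. For faithful marginals this is the smallest eigenvalue of $H$. We have $p_n(a)=0$ for $a<a_0$, and the product coupling shows that $p_1(a_0)>0$.

\begin{thm}\label{thm:Cramer}
For every $a>a_0$ we have
\[
\lim_{n\to\infty}-\frac1n\log p_n(a)=I(a):=\sup_{\beta\geq 0}\Big(-\beta a-\log N(e^{-\beta H},\brho)\Big),
\]
and $p_n(a)\leq e^{-nI(a)}$ for every $n\in\N$. Moreover, $I(a)>0$ if and only if $a<T_H(\brho)$.
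\end{thm}

\begin{proof}
Tensor products of couplings show that
\[
p_{n+m}\Big(\frac{na+mb}{n+m}\Big)\geq p_n(a)p_m(b).
\]
Taking $a=b$ and using Fekete's lemma, we see that $J(a)=\lim_n-\frac1n\log p_n(a)$ exists and is finite for $a\geq a_0$, and that $p_n(a)\leq e^{-nJ(a)}$. Taking $n=m$ shows that $J$ is midpoint convex. It is also nonnegative and nonincreasing, so it is convex on $[a_0,\infty)$.

For $\beta\geq 0$ we have $(e^{-\beta H})^{\otimes n}=e^{-n\beta H_n}$ and
\[
e^{-n\beta a}\Pi_n(a)\leq e^{-n\beta H_n}\leq\sum_be^{-n\beta b}\Pi_n(b),
\]
where $b$ runs over the at most $(n+1)^{\dim\cH}$ distinct eigenvalues of $H_n$. Consequently, for all $a\geq a_0$,
\[
e^{-n\beta a}p_n(a)\leq V\big((e^{-\beta H})^{\otimes n},\brho^{\otimes n}\big)\leq(n+1)^{\dim\cH}\sup_{b\geq a_0}e^{-n(\beta b+J(b))}.
\]
By Theorem \ref{thm:Main} we obtain
\[
\log N(e^{-\beta H},\brho)=\sup_{b\geq a_0}\big(-\beta b-J(b)\big).
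\]
This gives $I(a)\leq J(a)$. At $a>a_0$ the function $J$ has a subgradient $-\beta\leq 0$. For this $\beta$ the last supremum is attained at $b=a$, and hence $I(a)=J(a)$.

If $a>T_H(\brho)$, then tensor powers of an optimal coupling and the law of large numbers give $I(a)=0$. The case $a=T_H(\brho)>a_0$ follows by continuity. Finally, let $a<T_H(\brho)$. The dual of the semidefinite program $T_H(\brho)$ is strictly feasible, so strong duality gives Hermitian operators $E_i$, acting on the $i$th factor, with
\[
H-\sum_iE_i>0\quad\text{ and }\quad\sum_i\Tr[\rho_iE_i]>a.
\]
Expanding to first order shows that $e^{-\beta H}\leq\bigotimes_ie^{-\beta E_i}$ for small $\beta>0$, and this inequality passes to tensor powers. The classical H\"older inequality for $k$ commuting observables yields
\[
V\big((e^{-\beta H})^{\otimes n},\brho^{\otimes n}\big)\leq\prod_i\Tr[\rho_ie^{-k\beta E_i}]^{n/k}.
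\]
Thus $\log N(e^{-\beta H},\brho)\leq-\beta\sum_i\Tr[\rho_iE_i]+O(\beta^2)$ by Theorem \ref{thm:Main}, and $I(a)>0$.
\end{proof}

\section{The violation of monotonicity is unbounded}\label{sec:Viol}

The quantum Chernoff bound does not decrease under quantum channels. By Theorem \ref{thm:Chernoff}, the violation of monotonicity found in \cite{MH22} therefore disappears after regularization. We now determine how large it can be on a single copy.

We begin with two upper bounds. Their proofs adapt the argument behind Hoffman's eigenvalue bound on the chromatic number \cite{Hof70,WE13}.

\begin{lem}\label{lem:ViolUpper}
Let $d\geq 2$ and $\rho,\sigma\in\D(\C^d)$.
\begin{enumerate}
\item If $\rho$ or $\sigma$ has rank at most $r$, where $r\geq 2$, then $S_s(\rho,\sigma)\leq(r-1)S(\rho,\sigma)$.
\item We always have $S_s(\rho,\sigma)\leq(\lfloor d/2\rfloor+2)S(\rho,\sigma)$.
\end{enumerate}
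\end{lem}

\begin{proof}
(1) By symmetry we may assume that $\rho$ has rank at most $r$. Let $X,Y$ attain $V_s(\flip,(\rho,\sigma))$. We have $\Tr[\flip X]\geq 0$, since otherwise the pair $(0,X+Y)$ would be better. The marginal $Y_1\leq\rho$ has rank at most $r$. Choose a unitary $Z$ commuting with $Y_1$ whose eigenvalues on the support of $Y_1$ are distinct $r$th roots of unity. Then
\[
Y'=\frac{1}{r-1}\sum_{l=1}^{r-1}(Z^l\otimes\one)Y(Z^{-l}\otimes\one)
\]
has the same marginals as $Y$. The operator $Y+(r-1)Y'$ is diagonal on the first factor in an eigenbasis of $Z$. It is therefore separable, and $\Tr[\flip(Y+(r-1)Y')]\geq 0$. We conclude that
\[
S(\rho,\sigma)\geq\Tr[\flip(X+Y')]\geq\Tr[\flip X]-\frac{\Tr[\flip Y]}{r-1}\geq\frac{S_s(\rho,\sigma)}{r-1}.
\]

(2) Set $m=\lfloor d/2\rfloor$. By duality (see \cite[Section 2.1]{MH22}), $S(\rho,\sigma)$ is the infimum of $\Tr[A\rho]+\Tr[B\sigma]$ over Hermitian $A,B$ with
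\[
L:=A\otimes\one+\one\otimes B\geq\flip .
\]
Let $a_1\leq\cdots\leq a_d$ and $b_1\leq\cdots\leq b_d$ be the eigenvalues of $A$ and $B$, with orthonormal eigenvectors $\ket{e_i}$ and $\ket{f_j}$. We have $a_1+b_1\geq|\braket{e_1}{f_1}|^2\geq 0$. Adding an arbitrarily small multiple of the identity to $A$, we may assume that $L>0$. It suffices to prove $\flip\geq-(m+2)L$, since every admissible pair $X,Y$ then satisfies
\[
\Tr[\flip(X-Y)]\leq(m+2)\Tr[L(X+Y)]=(m+2)\big(\Tr[A\rho]+\Tr[B\sigma]\big).
\]

As $2(m+1)>d$, the spans of $\ket{e_1},\ldots,\ket{e_{m+1}}$ and of $\ket{f_1},\ldots,\ket{f_{m+1}}$ contain a common unit vector $\ket{v}$. Evaluating $L\geq\flip$ on $\ket{v}\otimes\ket{v}$ gives $a_{m+1}+b_{m+1}\geq 1$. Hence $(a_{m+1}+b_1)+(a_1+b_{m+1})\geq 1$, and by symmetry we may assume that $a_{m+1}+b_1\geq 1/2$. The projections
\[
\Pi_j=\proj{e_j}{e_j}\otimes\one\quad(1\leq j\leq m)\qquad\text{and}\qquad\Pi_0=\one-\sum_{j=1}^m\Pi_j
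\]
commute with $L$, and $L\Pi_0\geq\Pi_0/2$. Given $\ket{x}\neq 0$, set $\ket{x_j}=\Pi_j\ket{x}$ and $\ell_j=\bra{x_j}L\ket{x_j}$. Omitting the indices with $\ket{x_j}=0$, form the Hermitian matrix
\[
M_{jl}=\frac{\bra{x_j}\flip\ket{x_l}}{\sqrt{\ell_j\ell_l}}
\]
of size at most $m+1$. From $\flip\leq L$ we get $M\leq\one$. For $j\geq 1$ the vector $\ket{x_j}$ is a product vector, so $M_{jj}\geq 0$. Furthermore, $M_{00}\geq-2$. Thus $\Tr[M]\geq-2$, and the smallest eigenvalue of $M$ is at least $-(m+2)$. Evaluating $M$ on the vector $(\sqrt{\ell_j})_j$ gives $\bra{x}\flip\ket{x}\geq-(m+2)\bra{x}L\ket{x}$.
\end{proof}

The next lemma shows that the first bound is optimal and that the second is nearly so. For $r=3$ it gives a counterexample to monotonicity in dimension $4$ that needs no numerical input.

\begin{lem}\label{lem:ViolLower}
For every $r\geq 2$ and $\delta\in(0,1)$ there are states $\rho,\sigma\in\D(\C^{2r-2})$ of rank $r$ such that
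\[
S_s(\rho,\sigma)\geq\frac{r-1}{1+r^3\sqrt{\delta}}\,S(\rho,\sigma)>0.
\]
\end{lem}

\begin{proof}
Set $x_a=\delta^a$ for $1\leq a\leq r$, and consider the real antisymmetric matrix
\[
W_{ab}=\epsilon\,\frac{\sgn(b-a)}{\sqrt{x_ax_b}},
\]
where $\epsilon>0$ is chosen such that $\|W\|_\infty=1$. The nonzero singular values of $W$ have even multiplicity. Hence
\[
\begin{pmatrix}\one_r&W\\W^T&\one_r\end{pmatrix}
\]
is positive semidefinite of rank at most $2r-2$. It is the Gram matrix of two orthonormal systems $\ket{e_1},\ldots,\ket{e_r}$ and $\ket{f_1},\ldots,\ket{f_r}$ in $\C^{2r-2}$ with $\braket{e_a}{f_b}=W_{ab}$. With $c=\sum_ax_a^2$ we define
\[
\rho=\frac1c\sum_ax_a^2\proj{e_a}{e_a}\quad\text{ and }\quad\sigma=\frac1c\sum_ax_a^2\proj{f_a}{f_a}.
\]
These are the marginals of $\ket{\psi}=c^{-1/2}\sum_ax_a\ket{e_a}\otimes\ket{f_a}$. Taking $X=0$ and $Y=\proj{\psi}{\psi}$ gives
\begin{equation}\label{equ:SsLower}
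S_s(\rho,\sigma)\geq-\frac1c\sum_{a,b}x_ax_bW_{ab}W_{ba}=\frac{\epsilon^2}{c}\,r(r-1).
\end{equation}

Any coupling $\tau$ of $\rho$ and $\sigma$ is supported on the span of the orthonormal vectors $\ket{e_af_b}=\ket{e_a}\otimes\ket{f_b}$. The matrix
\[
M_{ab,a'b'}=\frac{c\,\bra{e_af_b}\tau\ket{e_{a'}f_{b'}}}{\sqrt{x_ax_bx_{a'}x_{b'}}}
\]
is positive semidefinite, and the marginal constraints give
\[
M_{ab,ab}\leq\frac{\min(x_a^2,x_b^2)}{x_ax_b}=\delta^{|a-b|}.
\]
Therefore, $|M_{ab,a'b'}|\leq\sqrt{\delta}$ unless $a=b$ and $a'=b'$. We find that
\begin{align*}
\frac{c}{\epsilon^2}\Tr[\flip\tau]&=\sum_{a,b,a',b'}M_{ab,a'b'}\sgn(b-a')\sgn(b'-a)\\
&\leq-\sum_{a\neq a'}M_{aa,a'a'}+r^4\sqrt{\delta}\\
&\leq\sum_aM_{aa,aa}+r^4\sqrt{\delta}\leq r+r^4\sqrt{\delta},
\end{align*}
where the second inequality uses $\sum_{a,a'}M_{aa,a'a'}\geq 0$. Comparison with \eqref{equ:SsLower} proves the stated bound. Finally, $S(\rho,\sigma)\geq\Tr[\rho\sigma]>0$.
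\end{proof}

\begin{thm}\label{thm:Viol}
For $d\geq 2$ let $\kappa_d$ be the smallest constant $\kappa$ such that
\begin{equation}\label{equ:ApproxMon}
S(\rho,\sigma)\leq\kappa\,S(\phi(\rho),\phi(\sigma))
\end{equation}
for all $d'\in\N$, all $\rho,\sigma\in\D(\C^{d'})$ and all quantum channels $\phi:\M_{d'}\to\M_d$. Then
\[
\lfloor d/2\rfloor\leq\kappa_d\leq\lfloor d/2\rfloor+2.
\]
If instead the dimensions are arbitrary and one of the two output states has rank at most $r$, where $r\geq 2$, then the smallest constant in \eqref{equ:ApproxMon} is exactly $r-1$.
\end{thm}

\begin{proof}
By the monotonicity of $S_s$ we have
\[
S(\rho,\sigma)\leq S_s(\rho,\sigma)\leq S_s(\phi(\rho),\phi(\sigma)),
\]
and Lemma \ref{lem:ViolUpper} gives both upper bounds. For the lower bounds, take $\rho,\sigma$ from Lemma \ref{lem:ViolLower}, and trace out the qubit from $\rho\otimes\one_2/2$ and $\sigma\otimes\one_2/2$. By \eqref{equ:MH}, letting $\delta\to 0$ forces $\kappa\geq r-1$. For the bound on $\kappa_d$, choose $r=\lfloor d/2\rfloor+1$ and embed $\C^{2r-2}$ into $\C^d$, which changes neither $S$ nor $S_s$.
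\end{proof}

Theorem \ref{thm:Viol} concerns the ratio of SWAP-fidelities, which can be large only when the output states are nearly orthogonal. For the costs themselves, the bounds $F^2\leq S\leq S_s\leq F$ give $T\leq 2T_s$.

\section{Conclusion}

The regularized stabilized transport value has a single-letter formula for every Hermitian operator and any number of marginals. This determines the exact exponent for falling below the optimal transport cost. For the cost studied in \cite{CHL19,FECZ22,MH22}, the original, stabilized and separable SWAP-fidelities all regularize to the quantum Chernoff bound, although the first two can differ by a factor of about $d/2$ on a single copy.

Two questions are not settled here. We have not determined the rate at which $p_n(a)$ tends to $1$ for $a>T_H(\brho)$, which is known for classical couplings \cite{Yu19}. We have also not decided whether the additive constant in Theorem \ref{thm:Viol} can be removed.

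\begin{thebibliography}{ZYYY22}

\bibitem[ACM+07]{ACM07}
K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and F.~Verstraete.
Discriminating states: the quantum Chernoff bound.
\emph{Phys. Rev. Lett.}, 98:160501, 2007.

\bibitem[AMH24]{AMH24}
G.~Aubrun and A.~M\"uller-Hermes.
Limit formulas for norms of tensor power operators.
arXiv:2410.23063, 2024.

\bibitem[And79]{And79}
T.~Ando.
Concavity of certain maps on positive definite matrices and applications to Hadamard products.
\emph{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem[Bei13]{Bei13}
S.~Beigi.
Sandwiched R\'enyi divergence satisfies data processing inequality.
\emph{J. Math. Phys.}, 54:122202, 2013.

\bibitem[BE\.Z22]{BEZ22}
R.~Bistro\'n, M.~Eckstein, and K.~\.Zyczkowski.
Monotonicity of the quantum 2-Wasserstein distance.
arXiv:2204.07405, 2022.

\bibitem[Che52]{Che52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
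\emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem[CHL+19]{CHL19}
S.~Chakrabarti, Y.~Huang, T.~Li, S.~Feizi, and X.~Wu.
Quantum Wasserstein generative adversarial networks.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[DPT21]{DPT21}
G.~De~Palma and D.~Trevisan.
Quantum optimal transport with quantum channels.
\emph{Ann. Henri Poincar\'e}, 22:3199--3234, 2021.

\bibitem[FEC\.Z22]{FECZ22}
S.~Friedland, M.~Eckstein, S.~Cole, and K.~\.Zyczkowski.
Quantum Monge--Kantorovich problem and transport distance between density matrices.
\emph{Phys. Rev. Lett.}, 129:110402, 2022.

\bibitem[GJY26]{GJY26}
M.~Gao, Z.~Ji, and T.~Yu.
No-go theorems for quantum transport metrics from fixed cost operators.
arXiv:2607.28358, 2026.

\bibitem[GMP16]{GMP16}
F.~Golse, C.~Mouhot, and T.~Paul.
On the mean field and classical limits of quantum mechanics.
\emph{Comm. Math. Phys.}, 343:165--205, 2016.

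\bibitem[Hof70]{Hof70}
A.~J. Hoffman.
On eigenvalues and colorings of graphs.
In \emph{Graph Theory and its Applications}, pages 79--91. Academic Press, 1970.

\bibitem[HP91]{HP91}
F.~Hiai and D.~Petz.
The proper formula for relative entropy and its asymptotics in quantum probability.
\emph{Comm. Math. Phys.}, 143:99--114, 1991.

\bibitem[HT16]{HT16}
M.~Hayashi and M.~Tomamichel.
Correlation detection and an operational interpretation of the R\'enyi mutual information.
\emph{J. Math. Phys.}, 57:102201, 2016.

\bibitem[Lie73]{Lie73}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Adv. Math.}, 11:267--288, 1973.

\bibitem[MH22]{MH22}
A.~M\"uller-Hermes.
On the monotonicity of a quantum optimal transport cost.
arXiv:2211.11713, 2022.

\bibitem[Mil26a]{Mil26a}
T.~Miller.
Comment on `Quantum Monge--Kantorovich problem and transport distance between density matrices'.
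arXiv:2607.07764, 2026.

\bibitem[Mil26b]{Mil26b}
T.~Miller.
Metricity of separable quantum optimal transport with the Hilbert--Schmidt cost.
arXiv:2609.03769, 2026.

\bibitem[NS09]{NS09}
M.~Nussbaum and A.~Szko\l a.
The Chernoff lower bound for symmetric quantum hypothesis testing.
\emph{Ann. Statist.}, 37:1040--1057, 2009.

\bibitem[Pis96]{Pis96}
G.~Pisier.
The operator Hilbert space $OH$, complex interpolation and tensor norms.
\emph{Mem. Amer. Math. Soc.}, 122(585), 1996.

\bibitem[Sio58]{Sio58}
M.~Sion.
On general minimax theorems.
\emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem[WE13]{WE13}
P.~Wocjan and C.~Elphick.
New spectral bounds on the chromatic number encompassing all eigenvalues of the adjacency matrix.
\emph{Electron. J. Combin.}, 20(3):P39, 2013.

\bibitem[YT19]{YT19}
L.~Yu and V.~Y.~F. Tan.
Asymptotic coupling and its applications in information theory.
\emph{IEEE Trans. Inform. Theory}, 65:1321--1344, 2019.

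\bibitem[Yu19]{Yu19}
L.~Yu.
Asymptotics for Strassen's optimal transport problem.
arXiv:1912.02051, 2019.

\bibitem[ZYYY18]{ZYYY18}
L.~Zhou, S.~Ying, N.~Yu, and M.~Ying.
Quantum coupling and Strassen theorem.
arXiv:1803.10393, 2018.

\bibitem[ZYYY22]{ZYYY22}
L.~Zhou, N.~Yu, S.~Ying, and M.~Ying.
Quantum earth mover's distance, a no-go quantum Kantorovich--Rubinstein theorem, and quantum marginal problem.
\emph{J. Math. Phys.}, 63:102201, 2022. arXiv:1803.02673.

\end{thebibliography}

\end{document}
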